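# Almost polynomial bounds for low degree Fourier coefficients of sparse functions, and population recovery under correlated noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Lovett and Zhang asked whether every function $f:\{0,1\}^n\to\mathbb R$ with $k$ nonzero values has a Fourier coefficient of degree $O(\log k)$ and magnitude at least $k^{-O(1)}\|f\|_1$. The best published bound is $k^{-O(\log k)}\|f\|_1$. We do not reach a constant exponent, but we reduce the exponent from $O(\log k)$ to $(\log\log\log k)^{O(1)}$, at the optimal degree $\log k$. This gives a reverse Bonami-Beckner inequality and almost polynomial sample complexity for population recovery under correlated noise. It also gives almost polynomial bounds for inclusion-exclusion formulas and for the Möbius function of an arbitrary finite lattice. The main new tool is a way of composing $K$ dimension reduction steps so that the exponent of the total loss is polylogarithmic in $K$, rather than linear.

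## 1 Introduction

Suppose that the respondents to a long questionnaire fall into a small number of types, and that their answers are recorded with errors. The errors need not be independent, as one misread instruction may affect many answers. An analyst may know how the errors behave on any few questions, and know nothing else about their joint distribution. She can then estimate the marginals of the population on small sets of questions. How accurately must she estimate them in order to find the types?

Here is the formal problem. There is an unknown distribution $\pi$ on $\{0,1\}^n$ with support of size at most $k$, and a noise distribution $D$ on $\{0,1\}^n$. A sample is generated as follows:

- Draw $x\sim\pi$ and, independently, $e\sim D$.
- Output $x+e$, with addition modulo 2.

The learner knows the biases $\widehat D(S)=\mathbb E_{e\sim D}(-1)^{\sum_{i\in S}e_i}$ of small sets $S$, and wants to approximate $\pi$.

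When the bits of $e$ are independent with bias $\mu$, this is noisy population recovery [KMR+94, DRWY12]. For constant $\mu$, Wigderson and Yehudayoff [WY12] solved it with dependence $k^{O(\log k)}$ on the support size, and showed that their method of partial identification cannot do better than $k^{\Omega(\log\log k)}$. Lovett and Zhang [LZ14] obtained $k^{O(\log\log k)}$, and De, Saks and Tang [DST16] obtained $k^{\tilde O(1/\mu^4)}$. The last two works use the independence of the noise to localize the problem to a small Hamming ball. They do not show that $\pi$ is robustly determined by its small marginals.

We show this with an almost polynomial loss. Throughout, logarithms are in base 2, $k\ge16$, and
$$\lambda(k)=C(\log\log\log k)^8$$
for a sufficiently large absolute constant $C$.

**Theorem 1.1.** *Assume that the biases $\widehat D(S)$ with $|S|\le\log 2k$ are known, and are at least $\beta>0$ in absolute value. Then $\pi$ can be learned to $L_1$ error $\varepsilon$, with probability $0.99$, from $k^{O(\lambda(k))}\beta^{-2}\varepsilon^{-2}\log 2n$ samples.*

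Behind this is a question about a single function, the difference of two candidate distributions. Call $f$ *$k$-sparse* if it has at most $k$ nonzero values. Let $\|f\|_1=\sum_x|f(x)|$, $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\widehat f(S)=\sum_xf(x)\chi_S(x)$. Lovett and Zhang [LZ14, Problem 4.2] asked to show that every $k$-sparse $f$ has $|\widehat f(S)|\ge k^{-O(1)}\|f\|_1$ for some $S$ of size $O(\log k)$. Our main result comes close to this, although the problem itself remains open.

**Theorem 1.2.** *Let $f:\{0,1\}^n\to\mathbb R$ be $k$-sparse. Then there is $S\subseteq[n]$ with $|S|\le\log k$ such that*
$$|\widehat f(S)|\ge k^{-\lambda(k)}\|f\|_1.$$

The degree is optimal, as shown by the parity function on a subcube with $2^{\lfloor\log k\rfloor}$ points. A polynomial loss is necessary: the function equal to $1$ at the origin and to $-1/n$ at the $n$ unit vectors has $\widehat f(S)=2|S|/n$.

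Since $\|f*D\|_1\ge|\widehat D(S)\widehat f(S)|$, we get a reverse Bonami-Beckner inequality for arbitrary additive noise:
$$\|f*D\|_1\ge k^{-\lambda(k)}\cdot\min_{|S|\le\log k}|\widehat D(S)|\cdot\|f\|_1 .$$
If the noise bits have bias $\mu$ and are $\lfloor\log k\rfloor$-wise independent, the factor is at least $k^{-\lambda(k)-\log(1/\mu)}$. The main inequality of [LZ14] has the factor $k^{-O(\log\log k+\log(1/\mu))}$, and assumes full independence.

Theorem 1.2 also has consequences which do not involve noise.

**Corollary 1.3.**

1. *Let $X\subseteq\{0,1\}^n$ with $|X|\le k$. Every $F:X\to[-1,1]$ agrees on $X$ with a polynomial $\sum_{|S|\le\log k}p_S\chi_S$ such that $\sum_S|p_S|\le k^{\lambda(k)}$.*
2. *Let $A_1,\dots,A_n$ be sets whose Venn diagram has fewer than $k$ nonempty regions. There are real numbers $c_S$ with $\sum_S|c_S|\le k^{\lambda(k)+2}$ such that*
$$1_{A_1\cup\dots\cup A_n}=\sum_{1\le|S|\le\log k}c_S\,1_{\bigcap_{i\in S}A_i}.$$
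3. *The Möbius function of a lattice $\mathcal L$ with $k$ elements satisfies $\sum_{a\in\mathcal L}|\mu_{\mathcal L}(a,\hat1)|\le k^{\lambda(k)+2}$.*

**Related works.** Theorem 1.2 with exponent $O(\log k)$ is implicit in [WY12]. A bound of the same order was recently proved by Lee, Jiang and Sharma [LJS26, Section 5.2], who use it to learn sparse quantum states. For functions supported in a Hamming ball of radius $r$, the exponent $O(\log r)$ is given in [LZ14, Lemma 3.4]. For independent noise with constant $\mu$, the result of [DST16] has a better dependence on $k$ than Theorem 1.1. It also bounds the running time, which we do not.

Goaoc, Matoušek, Paták, Safernová and Tancer [GMP+15] constructed inclusion-exclusion formulas with $k^{O(\log^2n)}$ terms, and showed that the $L_1$ norm of the coefficients must sometimes be $\Omega(k^{2-\varepsilon})$. Their coefficients are $\pm1$, while ours are real. The largest possible Möbius function of a $k$-element lattice is the subject of a question of Stanley, studied by Ziegler [Zie91]. Subspace lattices show that it can be as large as $k^{2-\varepsilon}$.

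We use two ideas from the earlier works. Lemma 3.1 is a version, with an adjustable threshold, of the recursion in [LZ14, Proposition 3.9]. Claim 3.8 starts from the partial identifiers of [WY12]. The function $\kappa$ in Section 3.4 is modeled on the Christoffel function of approximation theory (see [Nev86]), and Lemma 3.5 is in the spirit of change of density arguments such as [Lew78].

**Proof overview.** We look for a small set of coordinates on which the marginal of $f$ has noticeable $L_1$ norm. At the start, $k$ coordinates suffice. One *stage* reduces $T^2\log k$ coordinates to $T\log k$, and its loss is polynomial in the effective support size of the function. About $\log\log k$ stages are needed, so multiplying their losses would give $k^{O(\log\log k)}$. The task is to show that the stages cannot all be expensive.

We show that a stage which loses a factor $h^{O(1)}$ also provides $h$ essentially orthogonal ways to continue. Each is a polynomial by which we may multiply the function. If these numbers $h$ multiplied from stage to stage, then the sparsity of $f$ would bound their product, and with it the total loss.

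The difficulty is that products of orthogonal families need not be orthogonal. We restore orthogonality by projecting away a small number of directions. The part which is removed is small at every relevant point, unless some polynomial with small coefficients is sharply peaked at such a point. We exclude this in advance, by multiplying the function by the best peaked polynomial available.

This lets us merge two consecutive runs of stages while only adding to the exponents. We merge along a balanced binary tree, whose depth is about $\log\log\log k$.

**Paper organization.** Section 2 fixes notation. Theorem 1.2 is proved in Section 3, and Theorem 1.1 and Corollary 1.3 are derived from it in Section 4. Section 5 lists open problems.

## 2 Preliminaries

For real functions on $\{0,1\}^n$, let $\langle f,g\rangle=\sum_xf(x)g(x)$ and $\|f\|_p=(\sum_x|f(x)|^p)^{1/p}$. We allow $0<p<1$. Recall that $\|f\|_p$ is non-increasing in $p$.

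The *weight* of $q=\sum_Sq_S\chi_S$ is
$$W(q)=\sum_S2^{|S|}|q_S|.$$
This is a norm, with $W(1)=1$ and $W(qq')\le W(q)W(q')$. We identify a subcube with its indicator function. A subcube $u$ of codimension $d$ has degree $d$ and $\sum_S|u_S|=1$, so $W(u)\le2^d$.

For $R\subseteq[n]$, the *marginal* $f_R:\{0,1\}^R\to\mathbb R$ is obtained by summing $f$ over the coordinates outside $R$. Marginals of $k$-sparse functions are $k$-sparse. Define the seminorm
$$N_t(f)=\max_{|R|\le t}\|f_R\|_1 .$$
For a subcube $u$ of codimension at most $t$ we have $|\langle f,u\rangle|\le N_t(f)\le\|f\|_1$. If $q$ depends only on the coordinates in $R$, then $(fq)_R=f_Rq$, and hence $N_t(fq)\ge N_t(f_Rq)$.

A *measure* is a function $\nu:\{0,1\}^n\to[0,\infty)$ of total mass at most $1$. We write $\langle u,v\rangle_\nu=\sum_x\nu(x)u(x)v(x)$ and $\|u\|_\nu^2=\langle u,u\rangle_\nu$. Probability spaces are finite, and all their outcomes have positive probability.

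For real $d\ge0$ and $a\ge1$ we have
$$\binom n{\le d}\le a^d(1+1/a)^n\le a^d\exp(n/a).\tag{1}$$

## 3 Finding a large Fourier coefficient

**Theorem 1.2 (restated).** *Let $f:\{0,1\}^n\to\mathbb R$ be $k$-sparse. Then there is $S\subseteq[n]$ with $|S|\le\log k$ such that $|\widehat f(S)|\ge k^{-\lambda(k)}\|f\|_1$.*

The first lemma drives each stage. It also finishes the proof once few coordinates remain.

**Lemma 3.1.** *Let $\tau\ge2$, let $Y\subseteq\{0,1\}^n$ be nonempty, and let $y\in\{0,1\}^n$. Set $d=\log|Y|/\log\tau$. The indicator of $y$ agrees on $Y$ with a sum, with coefficients $\pm1$, of at most $\binom n{\le d}$ subcubes, each of codimension at most $(\tau-1)\log|Y|$.*

Lemma 3.1 is proved in Section 3.1. Next we describe the polynomials by which we multiply.

**Definition 3.2 (Multipliers).** For a measure $\nu$, an integer $m\ge1$ and $\Lambda\ge1$, let $\mathcal M_m(\nu,\Lambda)$ be the set of functions $\omega$ such that
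$$\sum_x\nu(x)|\omega(x)|^{2/m}\le1\qquad\text{and}\qquad W(\omega)\le\Lambda^m .$$

**Definition 3.3 (Ensembles).** An *$(r,m)$-ensemble* for $\nu$, of *spread* $h\ge1$ and *cost* $\Lambda\ge1$, is a random pair $(\phi,\omega)\in\mathcal M_1(\nu,\Lambda)\times\mathcal M_m(\nu,\Lambda)$ such that
$$\mathbb E\langle\phi,u\rangle_\nu^2\le\|u\|_\nu^2/h\qquad\text{for every function }u.$$
Its *$t$-value* for a function $g$ is the minimum of $N_t(g\phi^r\omega)$ over all outcomes.

For example, a uniformly random member of an orthonormal family of size $h$ satisfies the spread condition. The spread of an ensemble may be decreased, as far as $1$, and its cost may be increased.

**Claim 3.4.**

1. *$\mathcal M_m(\nu,\Lambda)\cdot\mathcal M_{m'}(\nu,\Lambda)\subseteq\mathcal M_{m+m'}(\nu,\Lambda)$. The set $\mathcal M_m(\nu,\Lambda)$ contains $1$, and grows with $m$ and with $\Lambda$.*
2. *If $\omega\in\mathcal M_m(\nu,\Lambda)$, $\omega'\in\mathcal M_m(\nu',\Lambda')$ and $|\omega|^{2/m}\nu\le4\nu'$, then $2^{-m}\omega\omega'\in\mathcal M_m(\nu,\Lambda\Lambda')$.*
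3. *Conditioning an ensemble of spread $h$ on an event of probability $\gamma$ gives an ensemble of spread $\max(1,\gamma h)$.*
4. *For an ensemble of spread $h$ and cost $\Lambda$, and any point $x$, there is $\alpha\in\mathcal M_1(\nu,\sqrt h\Lambda)$ with $\mathbb E\,\phi(x)^2=\alpha(x)^2/h$.*

*Proof.* Item 1 follows from Hölder's inequality. Items 2 and 3 follow from the definitions, since $\|\phi\|_\nu\le1$ always gives spread $1$. For item 4, let $\sigma^2=\mathbb E\,\phi(x)^2$. If $\sigma=0$ take $\alpha=0$. Otherwise take $\alpha=(\sqrt h/\sigma)\,\mathbb E[\phi(x)\phi]$, so that $\alpha(x)=\sqrt h\sigma$. By Cauchy-Schwarz, $W(\alpha)\le\sqrt h\Lambda$ and $|\langle\alpha,u\rangle_\nu|\le\|u\|_\nu$ for all $u$. Hence $\|\alpha\|_\nu\le1$. □

We now fix the parameters. Let
$$s=\lceil\log\log\log k\rceil,\qquad Q=k^{4^{-s}},\qquad T_0=4^{s+1},\qquad T_{j+1}=T_j^2,\qquad t_j=T_j\log k .$$
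A stage passes from $t_{j+1}$ coordinates to $t_j$. Since $t_{2^s}\ge k$, we need $2^s$ stages. For $0\le i\le s$, the parameters for a run of $2^i$ stages are
$$B_i=150+3i,\quad\theta_i=2-i/s,\quad r_i=(s+1-i)J,\quad m_i=(5i+1)r_0,\quad L_i=Q^{5\cdot4^i},$$
where $J=2B_s^2$. Thus $1\le\theta_i\le2$, all the $r_i$ and $m_i$ are $O(s^4)$, and
$$r_{i+1}=r_i-J,\qquad m_{i+1}\ge m_i+r_i+4J,\qquad L_{i+1}=L_i^4,\qquad L_s=k^5 .\tag{2}$$

We write $a\lesssim b$ for $a\le2^{O(s^4)}b$, where the implied constant is absolute. We have $\log Q\ge\log k/(4(\log\log k)^2)$. In Lemmas 3.5–3.7 we assume that $k$ exceeds a large absolute constant, so that every factor hidden by $\lesssim$ is at most $\sqrt Q$.

An *instance* is a pair $(g,\nu)$, where $g$ is a nonzero $k$-sparse function and $\nu$ is a measure which is positive on the support of $g$. It is *$i$-flat* if $\|g\|_{1/6}=1$ and
$$\|g\omega\|_{1/6}\le2^{m_i}\Lambda^{\theta_i}\qquad\text{for all }\Lambda\ge1\text{ and }\omega\in\mathcal M_{m_i}(\nu,\Lambda).\tag{3}$$

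We prove the following two statements by induction on $i$.

> **$P(i)$:** For every $j\ge0$ and every instance $(g,\nu)$ on at most $t_{j+2^i}$ coordinates, there is an $(r_i,m_i)$-ensemble for $\nu$ whose spread $h$, cost $\Lambda$ and $t_j$-value $v$ for $g$ satisfy
> $$h^{B_i}v\ge\Lambda^{\theta_i}\|g\|_{1/6}/L_i .$$
>
> **$P^\flat(i)$:** The same holds for $i$-flat instances, with the stronger conclusion $h^{B_i}v\ge\sqrt Q\,\Lambda^{\theta_i}/L_i$.

**Lemma 3.5.** *For $0\le i\le s$, $P^\flat(i)$ implies $P(i)$.*

**Lemma 3.6.** *$P^\flat(0)$ holds.*

**Lemma 3.7.** *For $0\le i<s$, $P(i)$ implies $P^\flat(i+1)$.*

These are proved in Sections 3.2, 3.3 and 3.4. Together they give $P(s)$, from which the theorem follows.

*Proof of Theorem 1.2.* Assume $\|f\|_1=1$. Any $k$ distinct points are separated by at most $k-1$ coordinates, chosen greedily. Passing to the marginal on these coordinates, we may assume $n\le k$.

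For any $R\subseteq[n]$ with $f_R\neq0$, apply Lemma 3.1 with $\tau=2$, with $Y$ the support of $f_R$, and with $y$ a point where $|f_R|$ is largest. Each subcube $u$ that it produces has degree at most $\log k$ and $\sum_S|u_S|=1$. Therefore
$$\|f_R\|_1\le k\binom{|R|}{\le\log k}\max_{|S|\le\log k}|\widehat f(S)| .\tag{4}$$
With $R=[n]$, this proves the theorem for bounded $k$. So let $k$ be large.

Let $\nu$ equal $1/k$ on the support of $f$ and $0$ elsewhere. Apply $P(s)$ with $j=0$, and write $B,r,m$ for $B_s,r_s,m_s$. We get an ensemble with
$$h^Bv\ge\Lambda k^{-5}.\tag{5}$$

We first bound $h$ and $\Lambda$. For $x$ in the support of $f$ we have $|\omega(x)|\le k^{m/2}$, and Claim 3.4(4) gives $\mathbb E\,\phi(x)^2\le k/h$. Summing over the support, we see that some outcome has $|\phi|\le k/\sqrt h$ on the entire support. Hence $v\le k^{m/2+r}h^{-r/2}$. As $r/2=B^2\ge B+1$, inequality (5) gives
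$$h\Lambda\le k^{m/2+r+5}=k^{O(s^4)} .$$

Fix an outcome and let $q=\phi^r\omega$. Then $W(q)\le\Lambda^{r+m}\le k^{O(s^8)}$, and $N_{t_0}(fq)\ge v\ge k^{-O(s^5)}$ by (5). Expanding $q$ in characters, we find a set $U$ with
$$2^{-|U|}N_{t_0}(f\chi_U)\ge N_{t_0}(fq)/W(q)\ge k^{-O(s^8)} .$$
Since $N_{t_0}(f\chi_U)\le1$, we have $|U|=O(s^8\log k)$. Let $R$ be the union of $U$ and a set attaining $N_{t_0}(f\chi_U)$. Then
$$\|f_R\|_1=\|(f\chi_U)_R\|_1\ge k^{-O(s^8)},$$
and $|R|\le a\log k$ with $a=4^{s+1}+O(s^8)$. By (1), $\binom{|R|}{\le\log k}\le k^{O(s)}$. Now (4) completes the proof. □

### 3.1 Proof of Lemma 3.1

We may assume $y=0$. Write $\delta$ for the indicator of $0$ in any dimension. We use induction on $n$. For $n=0$, $\delta$ is the subcube of codimension $0$.

Let $n\ge1$, write $x=x'x_n$, and let $Y_b=\{x':x'b\in Y\}$. Whenever we apply the induction hypothesis to an empty set below, we use the empty sum.

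Suppose first that $|Y_1|>|Y|/\tau$. Write
$$\delta(x)=(1-x_n)\delta(x'),$$
and expand $\delta(x')$ on $Y_0$. This uses at most $\binom{n-1}{\le d}$ subcubes. Their codimension is at most
$$1+(\tau-1)\log\big((1-1/\tau)|Y|\big)\le(\tau-1)\log|Y|,$$
because $(1-1/\tau)^{\tau-1}\le1/2$.

Suppose next that $|Y_1|\le|Y|/\tau$. Write
$$\delta(x)=\delta(x')-x_n\delta(x').$$
Expand the first copy of $\delta(x')$ on $Y_0\cup Y_1$, and the second on $Y_1$. The number of subcubes is at most $\binom{n-1}{\le d}+\binom{n-1}{\le d-1}=\binom n{\le d}$. Those from the first copy have codimension at most $(\tau-1)\log|Y|$. Those from the second have codimension at most $1+(\tau-1)\log(|Y|/\tau)$, which is no larger. □

### 3.2 Proof of Lemma 3.5

**Lemma 3.5 (restated).** *For $0\le i\le s$, $P^\flat(i)$ implies $P(i)$.*

*Proof.* We omit the index $i$. Given an instance $(g,\nu)$, maximize $\|g\omega\|_{1/6}/\Lambda^\theta$ over all $\Lambda\ge1$ and $\omega\in\mathcal M_m(\nu,\Lambda)$. The numerator is bounded, since $|\omega(x)|\le\nu(x)^{-m/2}$ on the support of $g$. So we may restrict $\Lambda$ to a bounded interval, and by compactness the maximum $V$ is attained at some $(\omega_0,\Lambda_0)$. The choice $\omega=1$, $\Lambda=1$ shows that $V\ge\|g\|_{1/6}$. Define
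$$g'=\frac{g\omega_0}{V\Lambda_0^\theta},\qquad\nu'=\frac{1+|\omega_0|^{2/m}}4\,\nu .$$
This is an instance with $\|g'\|_{1/6}=1$. If $\omega\in\mathcal M_m(\nu',\Lambda)$, then $2^{-m}\omega_0\omega\in\mathcal M_m(\nu,\Lambda_0\Lambda)$ by Claim 3.4(2). By maximality, $\|g'\omega\|_{1/6}\le2^m\Lambda^\theta$. Thus $(g',\nu')$ is $i$-flat.

Let $(\phi,\omega)$ be the ensemble which $P^\flat(i)$ gives for $(g',\nu')$, with spread $h$, cost $\Lambda$ and value $v$. Consider $(\phi/2,\,2^{-m}\omega_0\omega)$. By Claim 3.4(2) it takes values in $\mathcal M_1(\nu,\Lambda_0\Lambda)\times\mathcal M_m(\nu,\Lambda_0\Lambda)$. Since $\nu\le4\nu'$, every $u$ satisfies (with $0/0=0$)
$$\mathbb E\langle\phi/2,u\rangle_\nu^2=\frac14\,\mathbb E\Big\langle\phi,\frac{u\nu}{\nu'}\Big\rangle_{\nu'}^2\le\frac1{4h}\Big\|\frac{u\nu}{\nu'}\Big\|_{\nu'}^2\le\frac{\|u\|_\nu^2}h .$$
So it is an ensemble for $\nu$ of spread $h$ and cost $\Lambda_0\Lambda$. Its value for $g$ is $2^{-r-m}V\Lambda_0^\theta v$. As $2^{r+m}\le\sqrt Q$, it satisfies the inequality in $P(i)$. □

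### 3.3 Proof of Lemma 3.6

**Lemma 3.6 (restated).** *$P^\flat(0)$ holds.*

We need two claims. The first turns any large set of points into a spread family, whatever the measure is.

**Claim 3.8.** *Let $\nu$ be a measure and let $Y$ be a set of $d\ge1$ points. There are a subset $Z\subseteq Y$ with $|Z|\ge\sqrt d/3$, and functions $\phi_z$ for $z\in Z$, such that*
$$\phi_z(z)\ge\frac12,\qquad W(\phi_z)\le d^{3/2},\qquad\Big\|\sum_zc_z\phi_z\Big\|_\nu^2\le\sum_zc_z^2\quad\text{for all real }(c_z).$$

*Proof.* Every nonempty subset of $Y$ has a point which is isolated in it by a subcube of codimension at most $\log d$. To find one, repeatedly take a coordinate that is not constant on the remaining points, and fix it to its less frequent value. Removing such points one at a time, we get an ordering $y_1,\dots,y_d$ of $Y$ and subcubes $u_1,\dots,u_d$ with $W(u_a)\le d$, $u_a(y_a)=1$, and $u_a(y_b)=0$ for $b>a$. The matrix $A_{ba}=u_a(y_b)$ is triangular with determinant $1$.

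Let $\Sigma_{ab}=\langle u_a,u_b\rangle_\nu$ and $M=(I+\Sigma)^{-1/2}$. The trace of $\Sigma$ is at most $d$, so the AM-GM inequality gives $\det M\ge2^{-d/2}$. By the polar decomposition, there is an orthogonal matrix $U$ such that $P=AMU$ is positive definite. Set
$$\phi_{y_b}=\sum_a(MU)_{ab}\,u_a .$$
The Gram matrix of these functions is $U^TM\Sigma MU\preceq I$. The columns of $MU$ have Euclidean norm at most $1$. Hence $W(\phi_{y_b})\le d^{3/2}$ and $\phi_{y_b}(y_b)=P_{bb}\le\sqrt d$.

By Hadamard's inequality, $\prod_bP_{bb}\ge\det P\ge2^{-d/2}$. Let $Z=\{y_b:P_{bb}\ge1/2\}$ and $\gamma=|Z|/d$. Then $d^{\gamma/2}2^{-(1-\gamma)}\ge2^{-1/2}$, so $\gamma\ge1/(2+\log d)\ge1/(3\sqrt d)$. □

The second claim performs one stage for a function whose values decay quickly.

**Claim 3.9.** *Let $G\ne0$ be a $k$-sparse function on $n\le t_{j+1}$ coordinates, with $\|G\|_{1/6}\le\rho\|G\|_\infty$. Then*
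$$N_{t_j}(G)\ge\frac{\|G\|_\infty}{2(3\rho Q)^4}.$$

*Proof.* Normalize so that $\|G\|_\infty=|G(y)|=1$. Let $T=T_j$ and $\ell=\lceil2\rho Q\rceil\le3\rho Q$. Let $Y\ni y$ consist of the $\ell$ points of the support where $|G|$ is largest, or of the whole support if it has fewer points. The $a$-th largest value of $|G|$ is at most $\rho a^{-6}$, so $\sum_{x\notin Y}|G(x)|\le\rho\ell^{-5}$.

Apply Lemma 3.1 with $\tau=T$. The subcubes have codimension at most $T\log k=t_j$. By (1) with $a=T^3$, their number is at most
$$|Y|^3\exp(n/T^3)\le\ell^3\exp\big((\log k)/T\big)\le\ell^3Q\le\ell^4 .$$
Taking the inner product of the expansion with $G\cdot1_Y$ gives $1\le\ell^4\big(N_{t_j}(G)+\rho\ell^{-5}\big)$. The claim follows, as $\rho/\ell\le1/2$. □

*Proof of Lemma 3.6.* Let $(g,\nu)$ be $0$-flat, on at most $t_{j+1}$ coordinates. We have $\sum_x|g(x)|^{1/6}=1>\sum_{d\ge1}1/(2d^2)$. So for some $d\ge1$ there is a set $Y$ of $d$ points on which $|g|\ge(2d^2)^{-6}$.

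Apply Claim 3.8 to $Y$, and choose $z\in Z$ uniformly. By duality, the last inequality of that claim says that $\sum_z\langle\phi_z,u\rangle_\nu^2\le\|u\|_\nu^2$ for all $u$. It also gives $\|\phi_z\|_\nu\le1$. Hence $(\phi_z,1)$ is an $(r_0,m_0)$-ensemble of spread $h=|Z|\ge\sqrt d/3$ and cost $\Lambda=d^{3/2}$.

Fix $z$ and let $G=g\phi_z^{r_0}$. Since $m_0=r_0$, flatness gives $\|G\|_{1/6}\lesssim\Lambda^2=d^3$. Also $\|G\|_\infty\ge|G(z)|\gtrsim d^{-12}$. Claim 3.9, with $\rho\lesssim d^{15}$, shows that the $t_j$-value of the ensemble is $v\gtrsim d^{-72}Q^{-4}$. Therefore
$$h^{150}v\gtrsim d^3Q^{-4}=Q\Lambda^2/L_0 ,$$
which implies $P^\flat(0)$. □

### 3.4 Proof of Lemma 3.7

**Lemma 3.7 (restated).** *For $0\le i<s$, $P(i)$ implies $P^\flat(i+1)$.*

We first show that any random function splits into a spread part and a part which is controlled at every point.

**Claim 3.10.** *Let $\psi$ be a random element of $\mathcal M_1(\nu,\Lambda)$, and let $H>0$. There are a decomposition $\psi=\phi+\eta$ and an event $\mathcal E$ of probability at least $1/2$ with the following properties.*

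1. *$\|\phi\|_\nu\le1$ and $\|\eta\|_\nu\le1$.*
2. *On $\mathcal E$, we have $W(\eta)\le\sqrt H\Lambda$, and $\eta(x)^2\le H\cdot\mathbb E\,\psi(x)^2$ for all $x$.*
3. *$\mathbb E\big[\langle\phi,u\rangle_\nu^2\mid\mathcal E\big]\le4\|u\|_\nu^2/H$ for all $u$.*

*Proof.* Consider the quadratic form $c\mapsto\|\mathbb E[c\psi]\|_\nu^2$ on real random variables $c$. Let $c_1,c_2,\dots$ be a basis which diagonalizes it and is orthonormal for the inner product $\mathbb E[cc']$. The functions $\psi_a=\mathbb E[c_a\psi]$ are pairwise orthogonal with respect to $\nu$, and
$$\psi=\sum_ac_a\psi_a,\qquad\sum_a\psi_a(x)^2=\mathbb E\,\psi(x)^2,\qquad\sum_a\|\psi_a\|_\nu^2\le1 .$$
Let $I=\{a:\|\psi_a\|_\nu^2>2/H\}$, so that $|I|\le H/2$. Define
$$\eta=\sum_{a\in I}c_a\psi_a,\qquad\phi=\sum_{a\notin I}c_a\psi_a,\qquad\mathcal E=\Big\{\sum_{a\in I}c_a^2\le H\Big\}.$$
By Markov's inequality, $\Pr[\mathcal E]\ge1/2$.

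Item 1 holds because $\langle\phi,\eta\rangle_\nu=0$. For item 2, any fixed real numbers $b_a$ satisfy
$$W\Big(\sum_ab_a\psi_a\Big)\le\Lambda\,\mathbb E\Big|\sum_ab_ac_a\Big|\le\Lambda\Big(\sum_ab_a^2\Big)^{1/2}.$$
This bounds $W(\eta)$, and the bound on $\eta(x)$ is Cauchy-Schwarz. For item 3, Bessel's inequality gives $\mathbb E\langle\phi,u\rangle_\nu^2=\sum_{a\notin I}\langle\psi_a,u\rangle_\nu^2\le2\|u\|_\nu^2/H$. Conditioning on $\mathcal E$ at most doubles this. □

*Proof of Lemma 3.7.* Write $B,\theta,r,m,L$ for the parameters with index $i$, and $B',\theta',r',m'$ for those with index $i+1$. Let $(g,\nu)$ be an $(i+1)$-flat instance on at most $t_{j+2^{i+1}}$ coordinates.

**Step 1: two runs.** Apply $P(i)$ to $(g,\nu)$, with $j+2^i$ in place of $j$. We get an ensemble $(\phi_a,\omega_a)$, indexed by outcomes $a$, whose spread, cost and $t_{j+2^i}$-value satisfy
$$h_1^Bv_1\ge\Lambda_1^\theta/L .$$
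For each $a$, choose a set $R_a$ of at most $t_{j+2^i}$ coordinates with $\|(g\phi_a^r\omega_a)_{R_a}\|_1\ge v_1$, and define the measure
$$\nu_a=\frac{1+\phi_a^2+|\omega_a|^{2/m}}4\,\nu .$$
The marginals of $g\phi_a^r\omega_a$ and $\nu_a$ on $R_a$ form an instance. Applying $P(i)$ to it gives an ensemble $(\phi_{ab},\omega_{ab})$, indexed by outcomes $b$. We view its functions as functions on the whole cube. Round its spread $h(a)$ down, and its cost $\Lambda(a)$ up, to powers of two. Since $\|\cdot\|_{1/6}\ge\|\cdot\|_1$, every $b$ satisfies
$$h(a)^B\,N_{t_j}\big(g\,\phi_a^r\omega_a\,\phi_{ab}^r\omega_{ab}\big)\gtrsim\Lambda(a)^\theta v_1/L .$$

We now make $h(a)$ and $\Lambda(a)$ constant. The sum of $h_2^{-1/B}\Lambda_2^{-1/(Bs)}$ over all powers of two $h_2,\Lambda_2\ge1$ is at most $4B^2s$. So for some $h_2,\Lambda_2$, the event that $h(a)=h_2$ and $\Lambda(a)=\Lambda_2$ has probability
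$$\gamma\ge h_2^{-1/B}\Lambda_2^{-1/(Bs)}/(4B^2s).$$
Condition $a$ on this event. The first ensemble then has spread $\tilde h_1=\max(1,\gamma h_1)$. Set
$$h=\tilde h_1h_2,\qquad\Lambda=\Lambda_1\Lambda_2,\qquad\Lambda'=2\sqrt h\,\Lambda .$$
As $h\ge h_2$, we have $h^{B+1}\gtrsim(h_1h_2)^B\Lambda_2^{-1/s}$.

Sample $a$ and then $b$, and let
$$\psi=\phi_a\phi_{ab}/2,\qquad\omega=2^{-m}\omega_a\omega_{ab}.$$
By Claim 3.4(2), $\psi\in\mathcal M_1(\nu,\Lambda)$ and $\omega\in\mathcal M_m(\nu,\Lambda)$. Let $v$ be the minimum of $N_{t_j}(g\psi^r\omega)$ over all outcomes. Since $\theta'=\theta-1/s$, the inequalities above give $h^{B+1}v\gtrsim\Lambda^{\theta'}/L^2$. As $\theta'\le2$, it follows that
$$h^{B+2}v\gtrsim(\Lambda')^{\theta'}/L^2 .\tag{6}$$

**Step 2: restoring the spread.** The random function $\psi$ need not have spread $h$, but we can bound it pointwise. Define
$$\kappa(x)=\max\{|\alpha(x)|:\alpha\in\mathcal M_1(\nu,\Lambda')\}.$$
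Claim 3.4(4) gives $\mathbb E_a\,\phi_a(x)^2\le\kappa(x)^2/\tilde h_1$. It also gives $\mathbb E_b\,\phi_{ab}(x)^2\le4\kappa(x)^2/h_2$ for every $a$, because $\nu\le4\nu_a$. Hence
$$\mathbb E\,\psi(x)^2\le\kappa(x)^4/h .$$

Let $\Gamma=(hL)^{1/B'}\ge1$. Apply Claim 3.10 with $H=h/\Gamma$, and condition on the event $\mathcal E$. Now $\psi=\phi+\eta$, where $\phi,\eta\in\mathcal M_1(\nu,\Lambda')$. The function $\phi$ satisfies the spread condition with $h'=\max(1,h/(4\Gamma))$, and
$$|\eta(x)|\le\Gamma^{-1/2}\kappa(x)^2\qquad\text{for all }x.\tag{7}$$

**Step 3: high powers of $\eta$ are negligible.** Fix an outcome, and expand $\psi^r=(\phi+\eta)^r$. Since $N_{t_j}$ is a seminorm, there is $0\le\ell\le r$ with
$$N_{t_j}(g\,\omega\,\phi^{r-\ell}\eta^\ell)\ge2^{-r}v .\tag{8}$$
We claim that $\ell<J$. Suppose not, and let $q=\omega\phi^{r-\ell}\eta^{\ell-J}\in\mathcal M_{m+r}(\nu,\Lambda')$. By (2), both $q$ and $q\alpha^{4J}$ belong to $\mathcal M_{m'}(\nu,\Lambda')$, for every $\alpha\in\mathcal M_1(\nu,\Lambda')$. Put $F=2^{m'}(\Lambda')^{\theta'}$. The flatness condition (3) gives
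$$\|gq\|_{1/2}\le F,\qquad|g(x)q(x)|\,\kappa(x)^{4J}\le F\quad\text{for all }x,$$
where for the second inequality we choose $\alpha$ to attain $\kappa(x)$. Together with (7), these imply
$$\|gq\eta^J\|_1\le\Gamma^{-J/2}\sum_x|g(x)q(x)|\,\kappa(x)^{2J}\le\Gamma^{-J/2}F^{1/2}\sum_x|g(x)q(x)|^{1/2}\le\Gamma^{-J/2}F .$$
Since $J\ge2(B')^2$, we have $\Gamma^{J/2}\ge(hL)^{B+3}$. By (6), $F\lesssim h^{B+2}L^2v$. Thus $\|gq\eta^J\|_1\lesssim v/L$. As $L\ge Q^5$, this contradicts (8), and so $\ell<J$.

**Step 4: the new ensemble.** For each outcome, choose $\ell<J$ as in (8), and let
$$\omega'=\omega\,\phi^{J-\ell}\eta^\ell\in\mathcal M_{m+J}(\nu,\Lambda')\subseteq\mathcal M_{m'}(\nu,\Lambda').$$
Then $\phi^{r'}\omega'=\omega\phi^{r-\ell}\eta^\ell$. So $(\phi,\omega')$ is an $(r',m')$-ensemble for $\nu$ of spread $h'$, cost $\Lambda'$ and $t_j$-value $v'\ge2^{-r}v$. Finally, $(h')^{B'}\gtrsim h^{B+3}/(hL)$, and (6) gives
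$$(h')^{B'}v'\gtrsim(\Lambda')^{\theta'}/L^3\ge Q^5(\Lambda')^{\theta'}/L_{i+1}.$$
This implies $P^\flat(i+1)$. □

## 4 Applications

*Proof of Theorem 1.1.* Let $\delta=\varepsilon(2k)^{-\lambda(2k)}/2$. For a sample $y=x+e$ we have $\mathbb E\,\chi_S(y)=\widehat\pi(S)\widehat D(S)$. There are at most $(n+1)^{\log 2k}$ sets $S$ with $|S|\le\log 2k$. By Hoeffding's inequality and a union bound, $O(\beta^{-2}\delta^{-2}\log k\log 2n)$ samples estimate all the corresponding $\widehat\pi(S)$ to within $\delta$, with probability $0.99$.

Output any $k$-sparse distribution $\pi'$ which matches all the estimates to within $\delta$. One exists, namely $\pi$. The function $\pi-\pi'$ is $2k$-sparse, and its Fourier coefficients of degree at most $\log 2k$ are at most $2\delta$ in absolute value. By Theorem 1.2, $\|\pi-\pi'\|_1\le\varepsilon$. □

*Proof of Corollary 1.3.* For item 1, suppose that $k^{-\lambda(k)}F$ is outside the convex hull of the restrictions to $X$ of the functions $\pm\chi_S$ with $|S|\le\log k$. A separating hyperplane gives a function $f$ supported on $X$ with
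$$\max_{|S|\le\log k}|\widehat f(S)|<k^{-\lambda(k)}\sum_{x\in X}f(x)F(x)\le k^{-\lambda(k)}\|f\|_1 ,$$
contrary to Theorem 1.2.

For item 2, let $X$ consist of $0$ and the membership vectors of the nonempty regions. Apply item 1 to $F(x)=1_{x\ne0}$, and rewrite the polynomial in the monomials $\prod_{i\in S}x_i$. The coefficients of $\chi_S=\prod_{i\in S}(1-2x_i)$ have total absolute value $3^{|S|}\le k^2$. The constant term of the result is $F(0)=0$. Now substitute $x_i=1_{A_i}$.

For item 3, represent $a\in\mathcal L$ by the indicator vector $x^a\in\{0,1\}^{\mathcal L}$ of $\{b:b\le a\}$. Let $f(x^a)=\mu_{\mathcal L}(a,\hat1)$, and let $f$ vanish elsewhere. For every $S\subseteq\mathcal L$,
$$\sum_xf(x)\prod_{b\in S}x_b=\sum_{a\ge\bigvee S}\mu_{\mathcal L}(a,\hat1)\in\{0,1\}.$$
Hence $|\widehat f(S)|\le3^{|S|}\le k^2$ whenever $|S|\le\log k$. Theorem 1.2 gives $\|f\|_1\le k^{\lambda(k)+2}$. □

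## 5 Open problems

The main problem left is the original one of [LZ14]. In our proof each level of the recursion increases $B_i$ and $m_i$, so a constant exponent seems to require a way of merging many runs at once.

**Problem 5.1.** *Does Theorem 1.2 hold with $\lambda(k)=O(1)$?*

A positive answer would bound the Möbius function of every finite lattice by a polynomial in its size. This special case may be a good place to start.

Our proof does not give an efficient algorithm, because of the maximization in Lemma 3.5. Linear programming finds the polynomial of Corollary 1.3(1) in time $k^{O(\log k)}\mathrm{poly}(n)$, after restricting to at most $k$ coordinates.

**Problem 5.2.** *Can this polynomial be found in time $k^{(\log\log\log k)^{O(1)}}\mathrm{poly}(n)$?*

Finally, the projections in Claim 3.10 produce real coefficients, while the question of [GMP+15] concerns coefficients $\pm1$.

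**Problem 5.3.** *Does Corollary 1.3(2) hold with integer coefficients?*
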